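# The Price of Validity in Observable Operator Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Observable operator models (OOMs) describe stochastic processes by products of real matrices. An OOM fitted to data usually assigns negative values to a few rare sequences. Norm observable operator models (NOOMs) and several later model classes remove this *negative probability problem* (NPP) by using only OOMs that are valid by construction. We ask whether any such class can be as compact as the slightly invalid models it is meant to replace.

We prove that none can. For every $A$ we construct stationary ergodic processes which an invalid OOM of dimension $m$ reproduces on sequences of length $T$ with total error $T^{-A}$, while every valid OOM of dimension below $T^{c\sqrt m}$, with $c=c(A)>0$, is at almost maximal total variation distance. The length $T$ may be polynomial in $m$. The bound is unconditional and does not depend on why the competing model is valid. The exponential gap persists for binary processes with all conditional probabilities in $[1/4,3/4]$, and for tensor trains and matrix product density operators.

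For large $A$ and long sequences, the exponent $\sqrt m$ is optimal. By contrast, the common heuristic of clipping negative predictions costs neither dimension nor accuracy.

## 1 Introduction and Overview

Observable operator models (Jaeger, 2000) generalize hidden Markov models (HMMs) by allowing matrix entries of either sign. This makes it possible to learn them by linear algebra, but the learnt matrices need not define a stochastic process. Whether they do is undecidable (Denis and Esposito, 2004; Wiewiora, 2008). There have been two responses to this *negative probability problem* (NPP).

- One keeps the invalid model and corrects its predictions at run time (Jaeger et al., 2005; Denis et al., 2006). The corrected model is no longer linear, so its marginals and conditionals can in general no longer be computed by matrix algebra.
- One works in a class of linear models that are valid by design. Zhao and Jaeger (2010) introduced norm observable operator models (NOOMs) for this purpose. Quadratic weighted automata (Bailly, 2011), hidden quantum Markov models (HQMMs) (Monras et al., 2010; Adhikary et al., 2020) and locally purified tensor networks (Glasser et al., 2019) serve the same end.

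The aim of the second approach, as Zhao and Jaeger formulated it, is to dispense with the corrections without giving up the advantages of OOMs. The same need arises in numerical work with tensor trains, where a rounding procedure that preserves nonnegativity has been called for (arXiv:2505.22218).

The known limitations concern particular classes. Srinivasan et al. (2021) separate HMMs from NOOMs, and Fanizza et al. (2024) exhibit valid OOMs that have no finite-dimensional HQMM. De las Cuevas et al. (2013) and Glasser et al. (2019) prove unbounded gaps between the ranks of different exact tensor factorizations, and the latter ask what becomes of these gaps under approximation. De las Cuevas et al. (2021) show that many of them disappear in $\ell_p$ norms with $p>1$. The strongest lower bounds of this type rest on positive semidefinite rank (Lee et al., 2015).

Each of these arguments exploits the mechanism that guarantees nonnegativity, such as nonnegative factors or sums of squares. Each therefore leaves open that a better mechanism would succeed. The hardness of *testing* positivity (Kliesch et al., 2014) does not exclude this either, since it says nothing against the existence of a small valid model nearby.

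This paper excludes all such mechanisms at once. We prove an exponential lower bound against the class of *all* valid OOMs, for processes that small invalid OOMs describe almost perfectly. In particular, fix any $\alpha>0$. No procedure, however slow, can turn every $m$-dimensional model with error $\eta$ on sequences of length $T$ into a valid OOM with error $\mathrm{poly}(m,T)\,\eta^{\alpha}$ and dimension $\mathrm{poly}(m,T,1/\eta)$. To our knowledge, no superpolynomial gap between almost valid and valid linear models was known before.

An argument based on rank alone cannot give such a bound, because the invalid model has low rank. Nor is there a positive factorization to work with. We use instead that a low-rank model is smooth along a suitably chosen statistic of the data. Its average on a very rare set of sequences is then determined by its averages on much more common sets. A model that is nonnegative on the rare set must be wrong on the common ones.

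Section 2 fixes notation. Section 3 states and proves the lower bound. Section 4 shows that run-time correction loses no accuracy, and Section 5 extends the bound to noisy binary processes and to tensor networks. Section 6 shows that its exponent cannot be improved. Section 7 lists open problems.

## 2 A Review of Signed and Valid OOMs

Let $O$ be a finite alphabet and $O^*$ the set of finite sequences $\bar a=a_1\ldots a_t$ over it, with $\epsilon$ the empty sequence. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, and $|\cdot|$ for the Euclidean norm.

**Definition 1** *A* signed OOM *of dimension $m$ consists of matrices $\tau_a\in\mathbb R^{m\times m}$ $(a\in O)$, a vector $w_0\in\mathbb R^m$ and a linear functional $\sigma$, such that the function $f(\bar a)=\sigma\tau_{a_t}\cdots\tau_{a_1}w_0$ satisfies*

$$f(\epsilon)=1,\qquad f(\bar a)=\sum_{b\in O}f(\bar ab)\qquad(\forall\,\bar a\in O^*).\tag{1}$$

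*It is* valid *if moreover $f\geqslant0$.*

We identify a model with its function. A *process* is any nonnegative function that satisfies (1). For an OOM of dimension $m$, the matrix $(\bar u,\bar v)\mapsto f(\bar u\bar v)$ has rank at most $m$. Conversely, if this matrix has rank $m$ and (1) holds, then $f$ has an OOM of dimension $m$ (Jaeger, 2000).

A NOOM of dimension $d$ consists of a unit vector $u_0\in\mathbb R^d$ and matrices $\varphi_a$ with $\sum_a\varphi_a^{\mathsf T}\varphi_a=I$. It describes the process $|\varphi_{a_t}\cdots\varphi_{a_1}u_0|^2$. HMMs, NOOMs and HQMMs of dimension $d$ are all valid OOMs of dimension at most $d^2$.

We compare functions $f,g$ and processes $P,Q$ on sequences of length $t$ through

$$\|f-g\|_t:=\sum_{\bar a\in O^t}|f(\bar a)-g(\bar a)|,\qquad \mathrm{ov}_t(P,Q):=\sum_{\bar a\in O^t}\min\{P(\bar a),Q(\bar a)\}.$$

The *overlap* $\mathrm{ov}_t=1-\frac12\|P-Q\|_t$ is the least total error probability of a test between $P$ and $Q$ that sees one sequence of length $t$. The relative entropy $D_t(P\|Q)$ on $O^t$ satisfies (Bretagnolle and Huber, 1979)

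$$\mathrm{ov}_t(P,Q)\geqslant\tfrac12\exp(-D_t(P\|Q)).\tag{2}$$

## 3 A Lower Bound for All Valid OOMs

**Theorem 1** *There is an absolute constant $C$ such that, for all integers $A\geqslant1$, $m\geqslant C^2A^4$ and $T\geqslant m^{CA}$, some stationary ergodic process $P$ over five letters has the following properties.*

(i) *There is a signed OOM $f$ of dimension $m$ with $\|f-P\|_T\leqslant T^{-A}$.*

(ii) *Every valid OOM $Q$ of dimension at most $T^{\sqrt m/(CA^2)}$ satisfies*

$$\mathrm{ov}_T(P,Q)\leqslant\frac1T\qquad\text{and}\qquad\liminf_{t\to\infty}\frac1tD_t(P\|Q)\geqslant\frac1T .$$

For the polynomial length $T=m^{CA}$, the dimension in (ii) is $m^{\sqrt m/A}$. For fixed $m$ it tends to infinity with $T$. The model $Q$ need not be stationary.

The proof has three parts. Subsection 3.1 finds an almost nonnegative kernel of low rank that is far from all nonnegative kernels of moderate rank. Subsection 3.2 turns it into a process, and Subsection 3.3 amplifies the resulting error over time.

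Throughout this section, $s,n,K$ are integers with

$$s\geqslant5,\qquad n\geqslant16(s+1),\qquad K\geqslant Z:=14sn^2,\tag{3}$$

and we put $N:=s(n+1)$ and $\delta:=K^{-s}$. From (3) we get $K\geqslant(15s)^3$, and hence

$$3\cdot2^{-K}\leqslant K^{-15s}.\tag{4}$$

### 3.1 Nonnegative Kernels of Low Rank

For $x,y\in[0,1]^N$ define $L(x,y)\in[-2n,2n]^s$ and the kernel $\Phi$ by

$$L_j(x,y):=\sum_{\substack{i\leqslant sn\\ i\equiv j\ (\mathrm{mod}\ s)}}x_iy_i+3n\,y_{sn+j}-2n,\qquad \Phi:=\frac{|L|^2-\delta^2}{Z}.\tag{5}$$

Then $|\Phi|\leqslant1$. Each sum in (5) has $n$ terms and lies in $[0,n]$. Conditioning on all variables except $y_{sn+1},\ldots,y_N$ shows that, for uniform $(x,y)$, the vector $L$ has the constant density $(3n)^{-s}$ on $[-n,n]^s$.

The negative part of $\Phi$ therefore has integral at most $\delta^{s+2}=K^{-s^2-2s}$. The cost of removing it is much larger, with an exponent only linear in $s$. We say that a kernel has *rank at most $R$* if it is a sum of at most $R$ products $a(x)b(y)$ of bounded measurable functions, of any sign.

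**Theorem 2** *Every kernel $G\geqslant0$ of rank $R\leqslant K^{n/4}$ satisfies $\iint|G-\Phi|\,dx\,dy\geqslant K^{-6s-2}$.*

The proof combines two familiar ideas. Bounding correlations by trace and operator norms is the generalized discrepancy method (Razborov, 2003; Klauck, 2007). Recovering a value from values along a random line is random self-reduction (Beaver and Feigenbaum, 1990). The kernel itself resembles the knapsack polynomial used by Grigoriev (2001) and Lee et al. (2015), which, however, is nonnegative on its domain.

Proof: *Step 1: the singular values of $G$ may be assumed bounded.* If $\int G(x,y)\,dy>2$ for some $x$, then $\int|G-\Phi|\,dy>1\geqslant\int|\Phi|\,dy$. Setting all such rows to zero increases neither the error nor the rank. We then do the same for columns. Now $G\geqslant0$ has all row and column integrals at most 2, so by the Schur test its operator norm on $L^2$ is at most 2. Its singular values thus sum to at most $2R$.

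*Step 2: $G$ is smooth along $L$.* On $L^2[0,1]$ the kernel $e^{-2\pi i\theta xy}$ has operator norm at most 1. It maps $b$ to $x\mapsto\hat b(\theta x)$, so by Plancherel's theorem its norm is also at most $|\theta|^{-1/2}$.

For $\theta\in\mathbb R^s$, the kernel $e^{-2\pi i\theta\cdot L}$ is a tensor product of $n$ such kernels for each $\theta_j$ and of $s$ rank-one kernels of norm 1. Expanding $G$ in its singular value decomposition gives

$$\Big|\iint G\,e^{-2\pi i\theta\cdot L}\,dx\,dy\Big|\leqslant2R\,\Psi(\theta),\qquad\Psi(\theta):=\prod_{j=1}^s\min\{1,|\theta_j|^{-n/2}\}.\tag{6}$$

Direct integration shows that

$$\int\Psi\leqslant4^s,\qquad\int_{\theta\notin[-K,K]^s}\Psi\leqslant\tfrac12s4^sK^{1-n/2}.\tag{7}$$

The image of the positive measure $G\,dx\,dy$ under $L$ thus has an integrable Fourier transform. It therefore has a continuous density $g\geqslant0$, given by Fourier inversion, and $|\hat g|\leqslant2R\Psi$.

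*Step 3: high-order differences of $g$ are small.* For $|j|\leqslant n$ let $c_j:=(-1)^j\binom{2n}{n+j}/\binom{2n}{n}$. Then $c_0=1$ and $|c_j|\leqslant1$. By the binomial theorem,

$$0\leqslant\sum_jc_je^{2\pi ijt}=\frac{(2\sin\pi t)^{2n}}{\binom{2n}{n}}\leqslant(2n+1)\sin^{2n}(\pi t).$$

Let $h\in H:=[-K^{-3},K^{-3}]^s$. For $\theta\in[-K,K]^s$ we have $|\pi\theta\cdot h|\leqslant\pi sK^{-2}\leqslant1/K$. Fourier inversion, (7) and (3) give

$$\Big|\sum_jc_j\,g(jh)\Big|\leqslant2R(2n+1)4^s\big(K^{-2n}+\tfrac12sK^{1-n/2}\big)\leqslant RK^{s+2-n/2}\leqslant K^{-3s-2}.\tag{8}$$

*Step 4: comparison at the origin.* On $[-n,n]^s$, the image of $\Phi\,dx\,dy$ under $L$ has the density $q(\lambda):=(3n)^{-s}(|\lambda|^2-\delta^2)/Z$. Hence

$$\int_{[-n,n]^s}|g-q|\leqslant\iint|G-\Phi|=:\Delta .$$

Since $q$ is quadratic, its difference $\sum_jc_jq(jh)$ of order $2n$ vanishes. Since $g(0)\geqslant0$, we have $(g-q)(0)\geqslant-q(0)\geqslant K^{-3s-1}$. With (8), it follows that for every $h\in H$,

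$$\tfrac12K^{-3s-1}\leqslant\sum_{0<|j|\leqslant n}|(g-q)(jh)| .$$

We average over $h\in H$. As $jH\subseteq[-n,n]^s$, each of the $2n$ terms has mean at most $(2K^{-3})^{-s}\Delta$. So $\frac12K^{-3s-1}\leqslant nK^{3s}\Delta$, and $\Delta\geqslant K^{-6s-2}$. □

### 3.2 Constructing the Process and Its Signed OOM

Let $O=\{0,1,\#,+,-\}$. We call $0,1$ *digits*, $+,-$ *flags*, and all non-digits *markers*. A *block* is a sequence $\bar u\#\bar v+$ or $\bar u\#\bar v-$, where $\bar u,\bar v$ are strings of digits. These strings will encode $x$ and $y$, and the flag $+$ will have weight close to $\Phi(x,y)$. Their lengths will be random, so that no dimensions are spent on counting.

**The registers.** A block is read with registers $\xi\in\mathbb R^N$ and $\lambda\in\mathbb R^s$, which start at zero.

1. A digit $d$ of $\bar u$ replaces $\xi$ by $(\xi_2,\ldots,\xi_N,(\xi_1+d)/2)$.
2. The letter $\#$ sets the last $s$ entries of $\xi$ to $3n$ and all entries of $\lambda$ to $-2n$.
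3. A digit $d$ of $\bar v$ replaces $\lambda$ by $(\lambda_2,\ldots,\lambda_s,\lambda_1+d\xi_1/2)$, and then $\xi$ by $(\xi_2,\ldots,\xi_N,\xi_1/2)$.

With the values reached after $\bar u\#\bar v$, put

$$F(\bar u,\bar v):=\frac{|\lambda|^2+|\xi|^2-\delta^2}{Z}.$$

Let $x\in[0,1)^N$ be the value of $\xi$ after $\bar u$. For $\bar v=d_1d_2\ldots$, let $y_i:=\sum_{k\geqslant0}d_{i+kN}2^{-k-1}$, and let $t_i$ be the number of terms of this finite sum. The digit $d_{i+kN}$ meets the $i$-th entry of $\xi$ after that entry has been halved $k$ times. Since $s$ divides $N$, it contributes to the entry of $\lambda$ whose original index is congruent to $i$ modulo $s$. Therefore $\lambda$ is a cyclic shift of $L(x,y)$, and

$$|\xi|^2=\sum_{i\leqslant sn}x_i^24^{-t_i}+\sum_{j\leqslant s}\big(3n\,2^{-t_{sn+j}}\big)^2\leqslant10sn^2.\tag{9}$$

In particular $-\delta^2\leqslant F\leqslant1$.

**Lemma 1** *For uniformly random $\bar u,\bar v$ of any fixed lengths, $\mathbb E F_-\leqslant\delta^{s+2}$.*

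Proof: By (9), $F$ can be negative only if $3n2^{-t_{sn+j}}<\delta$ for all $j$, which is a condition on the lengths. Assume it holds, and fix all digits except those of $y_{sn+1},\ldots,y_N$. The $L_j$ are then independent, and each is uniform on a grid of spacing less than $\delta$ that fills an interval of length $3n$. So $|L_j|<\delta$ has probability at most $3\delta/(3n)$. Since $F<0$ requires this for all $j$, we get $\Pr(F<0)\leqslant\delta^s$. □

**The two models.** Let $p:=K^{-2}$. As *states* we take the proper prefixes $\bar z$ of blocks. A flag leads to the state $\epsilon$, and any other letter is appended to the state. We assign the weights

$$\rho(0|\bar z)=\rho(1|\bar z)=\tfrac{1-p}2,\qquad\rho(\#|\bar u)=p,$$

$$\rho(+|\bar u\#\bar v)=pF(\bar u,\bar v),\qquad\rho(-|\bar u\#\bar v)=p\,(1-F(\bar u,\bar v)),$$

and weight zero in all other cases. Replacing $F$ by $F_+$ gives transition probabilities $\rho^+$ of an irreducible Markov chain. Let $\pi(\bar z)$ be $p/2$ times the product of the weights along $\bar z$. These numbers sum to 1, and the flow into $\epsilon$ is $p/2=\pi(\epsilon)$, so $\pi$ is the stationary distribution.

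Let $P$ be the process of letters emitted by this chain when started from $\pi$. It is stationary and ergodic. Let $f$ be defined by the same sum over paths, with $\rho$ in place of $\rho^+$.

**Lemma 2** *The function $f$ has a signed OOM of dimension at most $4s^2n^2$. If $2t\delta^{s+2}\leqslant1$, then $\|f-P\|_t\leqslant4t\delta^{s+2}$.*

Proof: The weights at each state sum to 1, so $f$ satisfies (1). Let $w(\bar z)$ list the monomials of degree at most 2 in $(\xi,\lambda)$. We place it in one of two copies of the coordinate space, according to whether $\bar z$ contains $\#$. The total dimension is $2\binom{N+s+2}2\leqslant4s^2n^2$.

All register updates are affine, and $F$ is a linear function of $w(\bar u\#\bar v)$. The only weights that depend on the registers belong to flags, which lead to the fixed vector $w(\epsilon)$. Hence there are matrices with $\tau_aw(\bar z)=\rho(a|\bar z)\,w(\bar z')$, where $\bar z'$ is the next state. Let $\sigma$ add the two constant coordinates, and let $w_0:=\sum_{\bar z}\pi(\bar z)w(\bar z)$, which converges because the registers are bounded. This OOM computes $f$.

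For the error bound, condition on the pattern of digits and markers, in the initial state as well as in the $t$ emitted letters. The pattern has the same distribution in both models. Given it, all digits are independent and uniform. The flag of the $i$-th completed block has weights $(F_i,1-F_i)$ in one model and $((F_i)_+,1-(F_i)_+)$ in the other, at $\ell_1$ distance $2(F_i)_-$. The joint weights of the flags are thus at distance at most $\prod_i(1+2(F_i)_-)-1$. There are at most $t$ factors, and they are independent. By Lemma 1,

$$\|f-P\|_t\leqslant(1+2\delta^{s+2})^t-1\leqslant4t\delta^{s+2}.\qquad\square$$

### 3.3 From One Block to Long Sequences

After each flag, $P$ emits a new block, independently of the past, with a fixed distribution $B$. A valid OOM misses this distribution whatever its past has been.

**Lemma 3** *Let $Q$ be a valid OOM of dimension at most $K^{n/4}$, and let $Q(\bar a)>0$. Put $B'(\bar c):=Q(\bar a\bar c)/Q(\bar a)$. Then, summing over all blocks $\bar c$,*

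$$\sum_{\bar c}|B(\bar c)-B'(\bar c)|\geqslant\beta:=K^{-6s-7}.$$

Proof: We use only the blocks $\bar u\#\bar v+$ in which $\bar u$ and $\bar v$ both have length $NK$. The maps $\bar u\mapsto x$ and $\bar v\mapsto y$ are then bijections onto the lower corners of the dyadic cubes of side $2^{-K}$ in $[0,1)^N$. We regard functions of $(\bar u,\bar v)$ as step kernels on these cubes.

On a product of two cubes each $L_j$ varies by at most $5n2^{-K}$, and (9) gives $|\xi|^2\leqslant10sn^24^{-K}$. So $|F-\Phi|\leqslant3\cdot2^{-K}$. By (4), Lemma 1 and $s\geqslant5$,

$$\iint|F_+-\Phi|\leqslant K^{-15s}+K^{-s^2-2s}\leqslant2K^{-6s-3}.$$

We have $B(\bar u\#\bar v+)=\omega4^{-NK}F_+(\bar u,\bar v)$, where $\omega:=p^2(1-p)^{2NK}\geqslant\frac12K^{-4}$. Define $G$ by $B'(\bar u\#\bar v+)=\omega4^{-NK}G(\bar u,\bar v)$. This kernel is nonnegative and has rank at most $K^{n/4}$. Theorem 2 yields

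$$\sum_{\bar c}|B-B'|\geqslant\omega\iint|G-F_+|\geqslant\tfrac12K^{-4}\big(K^{-6s-2}-2K^{-6s-3}\big)\geqslant\beta.\qquad\square$$

To accumulate these errors we use the inner product of probability amplitudes, on which Zhao and Jaeger (2010) built their state space.

**Lemma 4** *For $Q$ as in Lemma 3 and all $t$, we have $\mathrm{ov}_t(P,Q)\leqslant3\exp(-tK^{-12s-17})$.*

Proof: No block is a prefix of another, so $\sum B'\leqslant1$. By Cauchy's inequality and Lemma 3, $\beta\leqslant2\,|\sqrt B-\sqrt{B'}|$. Hence

$$\sum_{\bar c}\sqrt{B(\bar c)B'(\bar c)}\leqslant1-\tfrac12\big|\sqrt B-\sqrt{B'}\big|^2\leqslant1-\beta^2/8 .$$

Let $W_j$ be the set of sequences that end with their $j$-th flag. It is also prefix-free, so $\sum_{W_1}\sqrt{PQ}\leqslant1$. Applying the last inequality after each $\bar a\in W_j$ with $P(\bar a)Q(\bar a)>0$, we get by induction

$$\sum_{\bar a\in W_j}\sqrt{P(\bar a)Q(\bar a)}\leqslant(1-\beta^2/8)^{j-1}.$$

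The extensions of any $\bar a\in W_j$ contribute at most $\min\{P(\bar a),Q(\bar a)\}\leqslant\sqrt{P(\bar a)Q(\bar a)}$ to the overlap. Therefore

$$\mathrm{ov}_t(P,Q)\leqslant P(\text{fewer than }j\text{ flags among }t\text{ letters})+(1-\beta^2/8)^{j-1}.$$

The claim is trivial if $tp<4$. Otherwise take $j=\lfloor tp/4\rfloor$. Under $P$ each letter is a marker with probability $p$, independently, and every second marker is a flag. By the Chernoff bound the first term is at most $e^{-tp/8}$. The second is at most $2e^{-tp\beta^2/32}$. Finally, $p\beta^2/32\geqslant K^{-12s-17}$. □

We can now finish the proof of Theorem 1. Take $C=162000$ and

$$s=30A,\qquad n=\lfloor\sqrt m/(2s)\rfloor,\qquad K=\lfloor T^{1/(14s)}\rfloor .$$

Since $\sqrt m\geqslant CA^2=180s^2$, we have $n\geqslant90s$ and $n\geqslant\sqrt m/(3s)$. Also $K\geqslant m\geqslant4s^2n^2\geqslant Z$. So (3) holds, and $K^{14s}\leqslant T\leqslant K^{15s}$.

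The model of Lemma 2, padded with zeros, has dimension $m$. For all $t\leqslant2T$ it satisfies

$$\|f-P\|_t\leqslant8TK^{-s^2-2s}\leqslant T^{1-s/15}\leqslant T^{-A},\tag{10}$$

which proves (i). Next, $K^{n/4}\geqslant T^{n/(60s)}\geqslant T^{\sqrt m/(CA^2)}$, so Lemma 4 applies to every $Q$ in (ii). With (4) it gives $\mathrm{ov}_T(P,Q)\leqslant3e^{-K}\leqslant1/T$. With (2) it gives a relative entropy rate of at least $K^{-12s-17}\geqslant1/T$. □

## 4 Signed OOMs as Generators and Predictors

Theorem 1 compares valid models with one that is not itself a process. That model can nevertheless be used as one. Define the *clipped* process $f^{\mathrm c}$ by

$$f^{\mathrm c}(b|\bar a):=\frac{f(\bar ab)_+}{\sum_{b'\in O}f(\bar ab')_+}.\tag{11}$$

To sample from it, or to predict the next letter, one needs only the $m$-dimensional state of $f$. The construction and the inequality $f^{\mathrm c}\leqslant f_+$ are due to Denis et al. (2006), for distributions on finite strings. We repeat the short argument in our setting.

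**Lemma 5** *For every signed OOM $f$, every process $P$ and every $T$, we have $\|f^{\mathrm c}-P\|_T\leqslant\|f-P\|_T$.*

Proof: Suppose $0<f^{\mathrm c}(\bar a)\leqslant f(\bar a)$. By (1) the denominator in (11) is at least $f(\bar a)$, so it is positive and $f^{\mathrm c}(\bar ab)\leqslant f(\bar ab)_+$. By induction, $f^{\mathrm c}$ is well defined and $f^{\mathrm c}\leqslant f_+$. All three functions sum to 1 over $O^T$, so

$$\|f^{\mathrm c}-P\|_T=2\sum(f^{\mathrm c}-P)_+\leqslant2\sum(f-P)_+=\|f-P\|_T.\qquad\square$$

Thus the process of Theorem 1 is generated to accuracy $T^{-A}$ by an $m$-dimensional linear recursion with a clipped output. The exponential cost arises only when the output must be both linear and nonnegative.

## 5 On the Scope of the Lower Bound

The process of Section 3 forbids some sequences, and one might hope that observation noise would remove the difficulty. It does not.

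**Theorem 3** *For every integer $A\geqslant1$ and all sufficiently large $m$, there are a length $T$ with $m\leqslant T\leqslant m^{3CA}$ and a stationary ergodic binary process $P'$, with all conditional probabilities $P'(b|\bar a)$ in $[1/4,3/4]$, such that*

(i) *some signed OOM $f'$ of dimension $m$ has $\|f'-P'\|_T\leqslant T^{-A}$;*

(ii) *every valid OOM $Q'$ of dimension at most $e^{\sqrt m}$ has $\mathrm{ov}_T(P',Q')\leqslant T^{-1/2}$.*

Proof: Take $P$ and $f$ from Theorem 1 with parameters $2A$, $m_0$ and $T_0=m_0^{2CA}$. Encode each letter by three bits, repeat each bit equally often to obtain a codeword of length $k$, and flip every bit independently with probability $1/4$. For a suitable $k=\Theta(\log T_0)$, majority decoding of a letter fails with probability at most $T_0^{-2}$.

Let $P'_i$ be the resulting bit process with its first $i$ bits deleted, and let $P'$ be the average of $P'_0,\ldots,P'_{k-1}$. Then $P'$ is stationary and ergodic, and the independent flips keep its conditional probabilities in $[1/4,3/4]$. Put $T=k(T_0+1)$ and choose $m_0$ maximal with $5km_0\leqslant m$. For large $m$ we have $m\leqslant T\leqslant T_0^{3/2}$.

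Apply the same encoding to $f$. The result $f'$ has an OOM on $\mathbb R^{m_0}\otimes\mathbb R^5\otimes\mathbb R^k$, whose last two factors record the current letter and the position in its codeword. A bit multiplies the state by its channel probability and advances the position. At the end of a codeword, $w\otimes e_a\otimes e_k$ passes to $\sum_b\tau_bw\otimes e_b\otimes e_1$. The first $T$ bits depend on at most $T_0+2$ letters, and stochastic maps contract $\ell_1$. So (i) follows from (10).

For (ii), fix $i$, skip $k-i$ bits, and decode the following groups of $k$ bits. This turns $Q'$ into a valid OOM $Q$ of the same dimension, whose operators are sums of products of those of $Q'$. It turns $P'_i$ into a process within total variation distance $1/T_0$ of $P$ on $O^{T_0}$.

Since $m=O(m_0\log m_0)$, we have $e^{\sqrt m}\leqslant m_0^{\sqrt{m_0}/(2A)}$ for large $m$, so Theorem 1 applies to $Q$. Decoding cannot decrease an overlap. Hence $\mathrm{ov}_T(P'_i,Q')\leqslant2/T_0$, and summing over $i$ gives $\mathrm{ov}_T(P',Q')\leqslant2k/T_0\leqslant T^{-1/2}$. □

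Theorem 1 also covers matrices that change with time. The *unfoldings* of a function on $O^T$ are the matrices obtained by cutting sequences at a fixed position. Suppose a distribution on $O^T$ is a tensor train of rank $D$, with cores of any sign. Its unfoldings then have rank at most $D$. Continued by independent uniform letters, it becomes a valid OOM of dimension at most $(T+1)D$. So its overlap with $P$ is at most $1/T$ unless

$$(T+1)D>T^{\sqrt m/(CA^2)}.\tag{12}$$

The quantum case follows. The operator $\mathrm{diag}(f)$ on $T$ sites is a Hermitian matrix product operator of bond dimension $m$, within $T^{-A}$ of the state $\mathrm{diag}(P)$ in trace norm. The diagonal of any density operator of bond dimension $D$ is a distribution of the kind just considered, and passing to the diagonal contracts the trace norm. Every such operator is therefore at trace-norm distance at least $2-2/T$ from $\mathrm{diag}(P)$ unless (12) holds. No purification is assumed.

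## 6 Optimality of the Exponent

We now show that $\sqrt m$ cannot be replaced in Theorem 1 by a faster growing function.

**Theorem 4** *There is an absolute constant $C'$ with the following property. Let $P$ be a process, $f$ a signed OOM of dimension $m$, and $T\geqslant(m+1)^m$. If $\|f-P\|_T\leqslant T^{-C'}$, then some NOOM $Q$ of dimension at most $T^{C'\sqrt m}$ has $\|P-Q\|_T\leqslant1/T$.*

We obtain $Q$ by truncating the amplitude construction of Zhao and Jaeger (2010). This requires a low-rank approximation of a square root, which we derive from approximations of reciprocals.

Let $X,Y$ be finite probability spaces and $\mathbb E$ the expectation on $X\times Y$. For a kernel $G$, let $\|G\|_*$ be the sum of its singular values as an operator from $L^2(Y)$ to $L^2(X)$. The following lemma is proved in Appendix A.

**Lemma 6** *Let $h(x,y)=\langle u_x,v_y\rangle$ have rank at most $r$, where $u_x,v_y\in\mathbb R^{r+2}$ have lengths in $[1,\sqrt\Lambda]$. Put $\eta=\Pr(h<1)$, $\vartheta=24\sqrt r$ and $J=(1+8\vartheta)^{r+2}$. For every integer $k\geqslant1$ there is a kernel $G$ with*

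$$\|G\|_*\leqslant ke^{\vartheta k},\qquad\mathbb E\Big(G-\frac1{\max(h,1)}\Big)^2\leqslant2^{-k}\Lambda+13Je^{2k}\sqrt\eta .$$

Proof of Theorem 4: Put $\eta_0=T^{-C'}$ and $\zeta=T^{-8}$. All implied constants are absolute and independent of $C'$.

*Step 1: normalizing an unfolding.* Let $f(x,y)$ be an unfolding of $f$ on $O^T$, with zero rows and columns omitted. It has rank at most $m$ and $\ell_1$ norm at most 2. An Auerbach basis of its row space in $\ell_1$ gives $f(x,y)=\langle u_x,v_y\rangle$ in $\mathbb R^m$, with $\sum_x|u_x|\leqslant2\sqrt m$ and $\sum_y|v_y|\leqslant m$.

Give the rows and columns probabilities $\mu(x)\propto|u_x|$ and $\nu(y)\propto|v_y|$. With hats denoting unit vectors,

$$M:=\frac f{\mu\nu}=\gamma\langle\hat u_x,\hat v_y\rangle,\qquad\gamma\leqslant2m^{3/2},\qquad\mathbb EM_-\leqslant\eta_0 .$$

So $M':=M+\sqrt{\eta_0}$ is negative with probability at most $\sqrt{\eta_0}$.

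*Step 2: the square root.* For $0\leqslant z\leqslant\gamma+1$,

$$\sqrt z=\frac1\pi\int_0^\infty\Big(1-\frac1{1+z/\lambda}\Big)\frac{d\lambda}{\sqrt\lambda}.$$

Restricting the integral to $\zeta^2\leqslant\lambda\leqslant(\gamma+1)^2/\zeta^2$ changes it by at most $2\zeta$. A fine Riemann sum thus gives nodes $\lambda_i$ in this range and positive weights with $\sum\omega_i\leqslant(\gamma+1)/\zeta$, such that

$$\Big|\sqrt{M'_+}-\sum_i\omega_i\Big(1-\frac1{\max(h_i,1)}\Big)\Big|\leqslant3\zeta,\qquad h_i:=1+M'/\lambda_i .$$

Adding one coordinate for the constant term, we can apply Lemma 6 to $h_i$ with $r=m+1$, $\Lambda\leqslant1+(\gamma+1)/\zeta^2$ and $\eta\leqslant\sqrt{\eta_0}$. Since $T\geqslant(m+1)^m$, the numbers $\Lambda$, $J$ and $\sum\omega_i$ are all $T^{O(1)}$. Choosing first $k=O(\log T)$ and then $C'\geqslant32$ large enough, we make the $L^2$ error of each $G_i$ at most $\zeta/\sum\omega_i$.

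The kernel $S:=\sum\omega_i(1-G_i)$ is then within $4\zeta$ of $\sqrt{M'_+}$, and within $5\zeta$ of $\sqrt{M_+}$, in $L^2$. It satisfies $\|S\|_*\leqslant T^{O(\sqrt m)}$. Keeping its $\lceil\|S\|_*^2/\zeta^2\rceil$ largest singular values adds an error of at most $\zeta$.

Now multiply by $\sqrt{\mu\nu}$, and note that $\sum(\sqrt P-\sqrt{f_+})^2\leqslant\eta_0$. We find that every unfolding of $\sqrt P$ is within Frobenius distance $7\zeta\leqslant T^{-4}$ of a matrix of rank at most $D=T^{O(\sqrt m)}$.

*Step 3: assembling the NOOM.* We use Theorem 2.2 of Oseledets (2011): if the $t$-th unfolding of a tensor is within Frobenius distance $e_t$ of rank $D$ for every $t$, then the tensor is within $(\sum_te_t^2)^{1/2}$ of one whose unfoldings all have rank at most $D$. After normalization, we obtain such a tensor $\psi$ on $O^T$ with $|\psi|=1$ and $|\psi-\sqrt P|\leqslant2T^{-7/2}$.

Let $\mathcal E_t\subseteq\ell_2(O^{T-t})$ be spanned by the functions $\psi(\bar a\,\cdot)$ with $\bar a\in O^t$. Let $\mathcal E$ be the orthogonal sum of $\mathcal E_0,\ldots,\mathcal E_T$, so that $\dim\mathcal E\leqslant(T+1)D$. For $t<T$, let $\varphi_a$ send $g\in\mathcal E_t$ to $g(a\,\cdot)\in\mathcal E_{t+1}$. Let it send $1\in\mathcal E_T=\mathbb R$ to $|O|^{-1/2}\psi\in\mathcal E_0$.

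Different summands are mapped into different summands, so $\sum_a|\varphi_ag|^2=|g|^2$ on all of $\mathcal E$. With initial vector $\psi$, this is a NOOM whose process $Q$ equals $\psi^2$ on $O^T$. By Cauchy's inequality, $\|P-Q\|_T\leqslant2|\psi-\sqrt P|\leqslant1/T$. □

## 7 Conclusion

We have shown that a very small amount of negative probability can save an exponential number of dimensions. The comparison is with all valid OOMs, so no redesign of NOOMs or HQMMs that keeps a linear representation of polynomial size can close the gap. When the source is only approximately of low dimension, a modeller may have to give up compactness, linearity or exact nonnegativity.

For any fixed $A\geqslant C'$ and sufficiently long sequences, Theorems 1 and 4 determine the worst-case cost of the last two together. A signed model of dimension $m$ and error $T^{-A}$ needs a valid replacement of dimension $T^{\Theta(\sqrt m)}$. NOOMs attain this order in the exponent, so in this sense no other valid linear class does better.

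We have not optimized the constants, and the results are worst-case statements. Three questions remain open.

- Theorem 4 requires $T\geqslant(m+1)^m$. Is $\sqrt m$ also the right exponent when $T$ is polynomial in $m$?
- At polynomial lengths, the error of our signed model is an arbitrary inverse power of $T$. Does an exponential gap survive at such lengths if this error must be exponentially small?
- The valid models in Theorem 1 are shown to lose only an inverse polynomial amount of relative entropy per symbol. How does the largest possible loss depend on their dimension and on the size of the alphabet?

## A The Proof of Lemma 6

The idea of isolating the small entries of a rank-$r$ matrix by Gaussian projections, at a cost of $e^{O(\sqrt r)}$, comes from Rothvoss's (2014) proof of the theorem of Lovett (2016). We iterate a smooth version of it. Before each step we delete some rows and columns, so that negative entries are not amplified too much.

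A *piece* consists of functions $a\geqslant0$ on $X$ and $b\geqslant0$ on $Y$, together with a factorization $h=\langle u_x,v_y\rangle$ on the support of $ab$, by vectors in $\mathbb R^{r+2}$ of length at least 1. For a piece put

$$c:=\langle\hat u_x,\hat v_y\rangle,\qquad\Gamma:=\mathbb E\big[ab\,|u||v|\big],\qquad\Omega:=\mathbb E\big[ab\,\mathbf 1_{h<1}\big].$$

We start from $a=b=1$ and the given factorization, so that $\Gamma\leqslant\Lambda$. The following three operations produce a random successor of a piece. We write $\operatorname{Av}$ for averages over the random choices. A piece with $ab\equiv0$ is discarded.

**Pruning.** Partition the unit sphere into at most $J$ cells of diameter at most $1/(2\vartheta)$, and group the $x$ and the $y$ by the cells of $\hat u_x$ and $\hat v_y$. Let $\kappa:=(\Omega/\mathbb E[ab])^{1/2}$. Set $a$ to zero on every group that carries at most a fraction $\kappa$ of $\mathbb Ea$, and do the same for $b$. The results $a^\circ,b^\circ$ satisfy

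$$\mathbb E[ab-a^\circ b^\circ]\leqslant2J\sqrt{\Omega\,\mathbb E[ab]}.\tag{13}$$

On the support of $a^\circ b^\circ$ we have $c\geqslant-1/\vartheta$. Otherwise $c$, and hence $h$, would be negative on the whole product of two surviving groups, which would give $\Omega>\kappa^2\mathbb E[ab]=\Omega$.

**Splitting.** For a standard Gaussian vector $g$, let

$$a'=a^\circ e^{\sqrt\vartheta\langle g,\hat u_x\rangle-\vartheta/2},\qquad b'=b^\circ e^{-\sqrt\vartheta\langle g,\hat v_y\rangle-\vartheta/2}.$$

Then, pointwise,

$$\operatorname{Av}a'b'=a^\circ b^\circ e^{-\vartheta c}\leqslant e\,ab,\qquad\operatorname{Av}a'^2\leqslant e^\vartheta a^2,\qquad\operatorname{Av}b'^2\leqslant e^\vartheta b^2.\tag{14}$$

Only these finitely many averages are used. By Carathéodory's theorem we may replace the Gaussian by a finitely supported distribution that preserves them.

**Refactoring.** Let $U=\mathbb E[a'|u|]$ and $V=\mathbb E[b'|v|]$. Give $X$ and $Y$ the probabilities obtained by reweighting with $a'|u|/U$ and $b'|v|/V$, and let $\varsigma^2$ be the mean of $c^2$ under their product. As $c$ has rank at most $r$, its singular values for these probabilities sum to at most $\sqrt r\,\varsigma$. Its singular value decomposition therefore gives $h=\langle\tilde u_x,\tilde v_y\rangle$ in $\mathbb R^r$, with

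$$\mathbb E[a'|\tilde u|]\;\mathbb E[b'|\tilde v|]\leqslant\sqrt r\,UV\varsigma .$$

The successor has the functions $a',b'$ and the vectors $(t\tilde u_x,1,0)$ and $(\tilde v_y/t,0,1)$. With the best choice of $t>0$,

$$\Gamma'\leqslant2\sqrt r\,UV\varsigma+2\mathbb E[a'b']\leqslant4\sqrt r\,UV\varsigma+2\Omega',$$

where the last step uses $1\leqslant|h|+\mathbf 1_{h<1}$.

For $c\geqslant-1/\vartheta$ we have $e^{-\vartheta c}\leqslant e$ and $c^2e^{-\vartheta c}\leqslant e/\vartheta^2$. So (14) gives $\operatorname{Av}UV\leqslant e\Gamma$ and $\operatorname{Av}UV\varsigma^2\leqslant e\Gamma/\vartheta^2$. By Cauchy's inequality $\operatorname{Av}UV\varsigma\leqslant e\Gamma/\vartheta$, and hence

$$\operatorname{Av}\Gamma'\leqslant\Gamma/2+2\operatorname{Av}\Omega'.\tag{15}$$

**The kernel $G$.** Iterate $k$ times, indexing the pieces by $j=0,\ldots,k$. By (14), $W_j:=\operatorname{Av}a_jb_j\leqslant e^j$ pointwise, and so $\operatorname{Av}\Omega_j\leqslant e^j\eta$. Put $E_j:=\operatorname{Av}(a_jb_j-a_j^\circ b_j^\circ)\geqslant0$. From (15) and (13) we get

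$$\mathbb EW_k\leqslant\operatorname{Av}\Gamma_k\leqslant2^{-k}\Lambda+3e^k\eta,\qquad\sum_{j<k}\mathbb EE_j\leqslant2Je^k\sqrt\eta.\tag{16}$$

Let $\chi(c):=(1-e^{-\vartheta c})/c$, with $\chi(0)=\vartheta$, and define

$$G:=\sum_{j<k}G_j,\qquad G_j:=\operatorname{Av}\frac{a_j^\circ b_j^\circ\,\chi(c_j)}{|u_j||v_j|}\geqslant0 .$$

Since $h=|u_j||v_j|c_j$, equation (14) shows that $W_j-W_{j+1}=E_j+hG_j$. Summing over $j$,

$$1-hG=W_k+\sum_{j<k}E_j\geqslant0 .$$

Where $h\geqslant1$, this quantity lies in $[0,1]$ and bounds $(G-1/h)^2$. Elsewhere we use $\chi(c_j)\leqslant e\vartheta$, which gives $0\leqslant G\leqslant\vartheta e^{k+1}$. By (16), the mean square error is at most

$$2^{-k}\Lambda+3e^k\eta+2Je^k\sqrt\eta+\vartheta^2e^{2k+2}\eta\leqslant2^{-k}\Lambda+13Je^{2k}\sqrt\eta .$$

Finally, a kernel $\langle\alpha_x,\beta_y\rangle$ has trace norm at most $(\mathbb E|\alpha|^2\,\mathbb E|\beta|^2)^{1/2}$. Every power of $c_j$ is an inner product of unit vectors, and the Taylor coefficients of $\chi$ have absolute sum less than $e^\vartheta$. By (14),

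$$\|G_j\|_*\leqslant e^\vartheta\operatorname{Av}\big(\mathbb Ea_j^2\;\mathbb Eb_j^2\big)^{1/2}\leqslant e^{\vartheta(j+1)}.$$

Summing over $j<k$ gives $\|G\|_*\leqslant ke^{\vartheta k}$. □
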